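# Order-Preserving Differentially Private Quantile and Maximum Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study private estimates of the maximum and of quantiles that are *order-preserving*: adding a record or raising a value can only shift the output distribution upward. The unbounded quantile mechanism of Durfee (2023) preserves order and has rank error $O(\log K)$ over $K$ candidates. Unrestricted mechanisms achieve $\tilde O(\log^* K)$ under approximate differential privacy. We show that the optimal rank error of an order-preserving mechanism is $\Theta(\log\log K)$, and we determine it up to a constant factor for all $K$, $\varepsilon\le1$ and $\delta$. Our main contribution is the lower bound, which assumes only that adding records does not lower the estimate. The matching mechanism needs no upper bound on the data. Under pure and concentrated differential privacy, preserving order costs only a constant factor.

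## 1 Introduction

The maximum of a dataset cannot fall when someone joins it, and no quantile can fall when someone's value rises. A private estimate is random, but we can ask the same of its distribution. If the estimate is used as a clipping bound or a cap, this means that nobody can push the bound down by reporting more.

The property is not automatic. Take the exponential mechanism for quantiles (Smith, 2011) with $q=1$, and raise the smallest record slightly from $z$ to $z'$. The weights on $[z,z']$ decrease and all other weights stay fixed. The normalizing constant shrinks, so outputs below $z$ become *more* likely.

The Unbounded Quantile Estimation (UQE) mechanism of Durfee (2023) does have the property, although that paper does not remark on it. UQE runs `AboveThreshold` on the number of records below each of an increasing sequence of candidates. With the noise fixed, raising a value can only lower these counts and so delay halting.

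Over $K$ candidates this scan has rank error of order $\log K$. Approximate differential privacy permits $\tilde O(\log^*K)$, through recursive algorithms that repeatedly reorder the data (Cohen et al., 2023). We ask how much of that improvement is available to a mechanism that preserves order.

### 1.1 Our contributions

We show that the optimal rank error of an order-preserving $(\varepsilon,\delta)$-DP mechanism, for the maximum or for any quantile, is
$$\Theta\left(\min\left\{\frac{\ln K}{\varepsilon},\ \frac{\ln\ln K+\ln(1+\varepsilon/\delta)}{\varepsilon},\ \frac1\delta\right\}\right).$$
The middle term gives the rate whenever $\varepsilon/K\le\delta\le\varepsilon/\ln\ln K$. The dependence on $K$ compares as follows.

| | Pure DP | zCDP | Approximate DP |
|---|---|---|---|
| All mechanisms (known) | $\Theta(\log K)$ | $\tilde\Theta(\sqrt{\log K})$ | $\tilde\Theta(\log^*K)$ |
| Order-preserving | $\Theta(\log K)$ | $\Theta(\sqrt{\log K})$ | $\Theta(\log\log K)$ |

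The best lower bound that previously applied in the last column was the general $\Omega(\log^*K)$. Ours covers every mechanism that, for fixed randomness, is a nondecreasing function of the histogram of the data. No choice of noise, however correlated, can bring such a method down to $\log^*K$.

The proof shows that an order-preserving mechanism must behave like an online algorithm. On suitable random data it effectively scans a geometric grid of about $\log K$ scales and cannot look ahead. It then pays the logarithm of the length of that scan.

For the upper bound we replace the linear scan of UQE with a walk down a search tree. Both the number of queries and the dependence of the rank error on $K$ drop exponentially. All our results are theoretical, and we have not optimized constants.

### 1.2 Background literature

Bun et al. (2015) proved the $\Omega(\log^*K)$ lower bound for privately finding an interior point of a dataset. Following Beimel et al. (2013) and Kaplan et al. (2020), it was nearly matched by Cohen et al. (2023). Unbounded domains were treated under pure DP by Dong and Yi (2023) and Durfee (2023). Under zCDP, Huang et al. (2021) give the bounds $O(\sqrt{\log K\log\log K/\rho})$ and $\Omega(\sqrt{\log K/\rho})$.

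In work on monotone statistics (Dick et al., 2023; Brown et al., 2026), monotonicity is a property of the quantity being estimated. We know of no earlier lower bound that exploits monotonicity of the private estimator itself.

The closest work is Cohen et al. (2024). They show that an *online* algorithm needs error $\Omega(\log T)$ to detect when a count crosses a threshold during $T$ steps, even under approximate DP. The nested intervals in Section 4 are their idea. Our mechanisms see all the data at once, and the new step is to derive online behavior from order preservation. That step was inspired by the fact that order-preserving, translation-equivariant maps are nonexpansive (Crandall and Tartar, 1980).

Our algorithm is assembled from known parts. Its three-way test is a version of `BetweenThresholds` (Bun et al., 2017), and its tree is that of Bentley and Yao (1976). Its privacy proof is the usual noise-shifting argument for the Sparse Vector Technique (Lyu et al., 2017; Durfee, 2023).

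### 1.3 Organization

Section 2 fixes definitions. Section 3 gives the mechanism, Section 4 proves the lower bound, and Section 5 combines them. Appendix A treats approximate order preservation and zCDP.

## 2 Preliminaries

A dataset $x$ is a finite multiset over $[K]=\{1,\dots,K\}$ or $\mathbb N=\{1,2,\dots\}$. We write $x_{(j)}$ for its $j$th largest record, with $x_{(j)}=1$ if $j>|x|$. Two datasets are *swap* neighbors if one record is replaced, and *add-subtract* neighbors if one record is added or removed.

**Definition 2.1** (Dwork et al., 2006). A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(x)\in S]\le e^\varepsilon\Pr[M(x')\in S]+\delta$ for all neighbors $x,x'$ and all events $S$.

Iterating this inequality gives group privacy. If $x$ and $x'$ are $g$ neighboring steps apart and $\phi$ takes values in $[0,1]$, then
$$\mathbb E\,\phi(M(x))\le e^{g\varepsilon}\,\mathbb E\,\phi(M(x'))+\delta\sum_{i=0}^{g-1}e^{i\varepsilon}.\tag{1}$$

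**Definition 2.2.** Write $x\preceq x'$ if $x'$ is obtained from $x$ by adding records and raising values. A real-valued mechanism $M$ is *order-preserving* if, for all $x\preceq x'$ in its domain and all $y\in\mathbb R$,
$$\Pr[M(x)>y]\le\Pr[M(x')>y].$$
It is *order-preserving under additions* if this holds whenever $x\subseteq x'$.

**Definition 2.3.** A mechanism is *accurate for ranks $i+1,\dots,i+r$* if, for every $x$, we have $x_{(i+r)}\le M(x)\le x_{(i+1)}$ with probability at least $2/3$. When $i=0$ we say that it estimates the maximum with *rank error* $r$.

The standard reductions between quantiles and the maximum respect order.

**Lemma 2.1.** Let $0\le i\le n-r$, and consider datasets over $[K]$.

(a) Suppose an order-preserving mechanism is $(\varepsilon,\delta)$-DP under swaps and estimates the maximum with rank error $r$. Then some order-preserving mechanism on datasets of size $n$ is $(\varepsilon,\delta)$-DP under swaps and accurate for ranks $i+1,\dots,i+r$.

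(b) Any mechanism as in the conclusion of (a) yields an order-preserving estimator of the maximum that has rank error $r$ and is $(\varepsilon,\delta)$-DP under add-subtract neighbors.

*Proof.* For (a), apply the mechanism to $x_{(i+1)},\dots,x_{(i+r)}$. For (b), apply it to $x_{(1)},\dots,x_{(r)}$ together with $i$ copies of $K$ and $n-i-r$ copies of $1$. Accuracy is immediate. Each $x_{(j)}$ is nondecreasing under $\preceq$, so order is preserved. Passing to a neighbor of either kind changes a block of consecutive ranks by at most one replacement, which gives privacy. ∎

## 3 Order-Preserving Unbounded Quantile Estimation

In this section we give a private search procedure for ordered queries. We then apply it to quantiles and to the maximum over $\mathbb N$.

### 3.1 Tree search algorithm

Arrange $\mathbb N$ in a binary search tree with root $1$. The right child of $2^i$ is $2^{i+1}$. The left subtree of $2^{i+1}$ is a balanced tree on the integers strictly between $2^i$ and $2^{i+1}$. The path from the root to $k$ then has at most
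$$d(k)=2\lceil\log_2k\rceil+1$$
nodes.

We consider queries $f_1\le f_2\le\cdots$ of sensitivity $1$ such that $k^*(x)=\min\{k:f_k(x)\ge0\}$ is always finite. Put $f_0=-\infty$. Let $\mathtt{Expo}(b)$ denote the exponential distribution with mean $b$.

> **Algorithm 1: Tree search**
>
> **Require:** dataset $x$, queries $\{f_k\}$, parameters $\varepsilon_1,\varepsilon_2>0$ and $\delta\in(0,1]$
>
> 1. Set $A=\frac1{\varepsilon_1}\ln\left(1+\frac{e^{\varepsilon_1}-1}{\delta}\right)$. Draw $Z\in[0,A]$ with density proportional to $e^{\varepsilon_1z}$.
> 2. Start at $k=1$. For $t=1,2,\dots$, draw $\nu_t\sim\mathtt{Expo}(1/\varepsilon_2)$ and set $w_t=Z+\nu_t$.
>    - If $f_k(x)<-w_t$, move to the right child of $k$.
>    - If instead $f_{k-1}(x)>w_t$, move to the left child of $k$.
>    - Otherwise output $k$ and halt.

Since $w_t\ge0$, the two conditions for moving are mutually exclusive. Moving right implies $k<k^*$, and moving left implies $k>k^*$. The walk therefore follows the path to $k^*$ and halts within $d(k^*)$ steps. The noise decides only where on that path it stops.

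**Lemma 3.1.** If $x\preceq x'$ implies $f_k(x)\ge f_k(x')$ for all $k$, then Algorithm 1 is order-preserving.

*Proof.* Run the algorithm on $x\preceq x'$ with the same noise. Suppose the runs first make different decisions at node $k$. If the run on $x$ moved right there, so would the run on $x'$. If the run on $x'$ moved left, so would the run on $x$. Hence the output on $x$ is at most $k$, and the output on $x'$ is at least $k$. ∎

**Lemma 3.2.** Let $P_x(k\mid z)$ be the probability of output $k$ given $Z=z$. For neighbors $x,x'$ and every $z\ge1$,
$$P_x(k\mid z)\le e^{2\varepsilon_2}P_{x'}(k\mid z-1).\tag{2}$$
Consequently Algorithm 1 is $(\varepsilon_1+2\varepsilon_2,\delta)$-DP.

*Proof.* Let $k_1,\dots,k_t=k$ be the path to $k$. For $u<t$, let $h_u=-f_{k_u}$ if the path turns right at $k_u$, and $h_u=f_{k_u-1}$ if it turns left. Let $h_t=\max\{-f_k,f_{k-1}\}$. Each $h_u$ has sensitivity $1$, and for $z\ge0$,
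$$P_x(k\mid z)=\Pr[\nu_t\ge h_t(x)-z]\prod_{u<t}\Pr[\nu_u<h_u(x)-z].$$
Replacing $(x,z)$ by $(x',z-1)$ increases each $h_u(x)-z$ by an amount in $[0,2]$. The factors with $u<t$ do not decrease, and the remaining factor decreases by a factor of at most $e^{2\varepsilon_2}$. This proves (2).

The choice of $A$ gives $\Pr[Z<1]=\delta$. The density $p$ of $Z$ satisfies $p(z)=e^{\varepsilon_1}p(z-1)$ on $[1,A]$. Integrating (2) over $[1,A]$ and summing over $k\in S$ gives the privacy guarantee. ∎

### 3.2 Quantile and maximum mechanisms

Fix $\varepsilon,\delta\in(0,1]$ and a failure probability $\gamma\in(0,1)$. Set $\varepsilon_1=\varepsilon_2=\varepsilon/3$ and
$$\tau(k)=\frac3\varepsilon\Big(2\ln(d(k)+1)+\ln(1+\varepsilon/\delta)+\ln(1/\gamma)\Big).$$
This function is nondecreasing and grows like $\ln\ln k$.

**Theorem 1.** Both of the following instances of Algorithm 1 are order-preserving and $(\varepsilon,\delta)$-DP on datasets over $\mathbb N$.

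(a) For datasets of size $n$ under swaps and $q\in(0,1]$, take $f_k(x)=|\{j:x_j\le k\}|-qn$. With probability at least $1-\gamma$, the output $k$ satisfies
$$|\{j:x_j\le k\}|>qn-\tau(k^*)\quad\text{and}\quad|\{j:x_j<k\}|<qn+\tau(k^*).$$

(b) Under either kind of neighbor, take $f_k(x)=\tau(k+1)-|\{j:x_j>k\}|$. With probability at least $1-\gamma$, the output is at most $x_{(1)}$ and fewer than $2\tau(x_{(1)}+1)$ records exceed it.

*Proof.* Lemmas 3.1 and 3.2 apply to both families of queries.

We have $\nu_t\ge\ln(t(t+1)/\gamma)/\varepsilon_2$ with probability $\gamma/(t(t+1))$. So with probability at least $1-\gamma$ this happens for no $t$. Also $Z\le A\le(3/\varepsilon)\ln(1+\varepsilon/\delta)$. The halting step $t$ is at most both $d(k)$ and $d(k^*)$. On the good event, the output therefore satisfies
$$f_k(x)\ge-w_t,\qquad f_{k-1}(x)\le w_t,\qquad w_t<\min\{\tau(k),\tau(k^*)\}.$$
This gives (a).

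For (b), if $k\ge2$ then $\tau(k)-|\{j:x_j\ge k\}|<\tau(k)$, so $k\le x_{(1)}$. The same conclusion is trivial for $k=1$. Finally, $|\{j:x_j>k\}|<\tau(k+1)+\tau(k)\le2\tau(x_{(1)}+1)$. ∎

For real data with lower bound $\ell$, replace each record $x_j$ by the least $k$ with $x_j-\ell+1<\beta^k$, where $\beta>1$ is the grid ratio. Part (a) then searches the same candidates as UQE. If the quantile is the 50,000th candidate, the walk takes at most 33 steps.

## 4 Lower Bound for Order-Preserving Mechanisms

In this section we show that the $\ln\ln K$ term is necessary. We assume order preservation only under additions, and we allow it to fail by an amount $\eta\ge0$.

**Theorem 2.** Let $\varepsilon\in(0,1]$ and let $r,s$ be positive integers. Put $g=\lfloor1/\varepsilon\rfloor$ and $m=\lceil r/g\rceil$, and suppose that
$$K\ge(6ms)^{2s\cdot7^m}.$$
Let $M$ be a real-valued mechanism on datasets over $[K]$ that is $(\varepsilon,\delta)$-DP under add-subtract neighbors and satisfies
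$$\Pr[M(x)>y]\le\Pr[M(x')>y]+\eta\qquad\text{for all }x\subseteq x'\text{ and }y\in\mathbb R.\tag{3}$$
Then there is a dataset $x$ with
$$\Pr[x_{(r)}\le M(x)\le x_{(1)}]\le\frac2s+6r\delta+m\eta.$$

We fill the domain with records up to a random edge. We then add $m$ groups above the edge, each much closer to it than the last. Order preservation will show that a new group barely affects outputs at much larger distances from the edge. Privacy will control outputs at comparable distances.

### 4.1 Hard datasets

Let $L=6ms$, and write $r=g_1+\dots+g_m$ with $1\le g_j\le g$. For positive integers $u_0,\dots,u_j$, let $X(u_0;u_1,\dots,u_j)$ be the dataset consisting of

- $g$ copies of each of $1,\dots,u_0$, and
- $g_i$ copies of $u_0+u_i$ for each $1\le i\le j$.

We measure the scale of an output with the ramps
$$\phi_t(y)=\min\{1,\max\{0,\,yL^{-t}-1\}\}.$$
The function $\phi_t$ is $0$ up to $L^t$, is $1$ from $2L^t$ on, and is $L^{-t}$-Lipschitz. It is nonincreasing in $t$. It is also an average of indicators $\mathbf 1\{y>c\}$, so (3) gives
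$$\mathbb E\,\phi_t(M(x)-u)\le\mathbb E\,\phi_t(M(x')-u)+\eta\qquad\text{for }x\subseteq x',\ u\in\mathbb R.\tag{4}$$

We now define deterministic intervals of scales $[a_j,b_j]$, starting with $[a_0,b_0]=[0,2s\cdot7^m]$. Once $[a_j,b_j]$ is chosen, let $U_j$ be uniform on the integers in $(L^{b_j-1},2L^{b_j-1}]$, independently of the earlier variables. Define
$$X_j=X(U_0;U_1,\dots,U_j),\qquad H_j(t)=\mathbb E\,\phi_t(M(X_j)-U_0),\qquad p_j=H_j(a_j)-H_j(b_j).$$
Each $H_j$ is nonincreasing and takes values in $[0,1]$.

For $1\le j\le m$, cut $[a_{j-1},b_{j-1}]$ into pieces of length $2\cdot7^{m-j}$ and discard the top piece. Among the remaining pieces, let $[a_j,b_j]$ be one across which $H_{j-1}$ drops least. At least $6s$ pieces remain when $j=1$, and six remain when $j\ge2$. Hence
$$H_0(a_1)-H_0(b_1)\le\frac1{6s},\qquad H_{j-1}(a_j)-H_{j-1}(b_j)\le\frac{p_{j-1}}6\quad(j\ge2).\tag{5}$$
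The intervals are nested, the $b_j$ are strictly decreasing integers, and $b_m=a_m+2$. Every record used here or below is at most $4L^{b_0-1}\le L^{b_0}\le K$.

### 4.2 Order preservation prevents looking ahead

Adding a group near the edge raises the output no more than moving the whole edge past that group. Since the edge is random, a small move of the edge is almost invisible.

**Lemma 4.1.** For $1\le j\le m$, we have $H_j(b_j)\le H_{j-1}(b_j)+\eta+6/L$.

*Proof.* Let $v=2L^{b_j-1}$ and
$$X'=X(U_0+v;\ U_1-v,\dots,U_{j-1}-v).$$
The first $j-1$ groups occupy the same positions in $X'$ as in $X_j$. Since $0<U_j\le v$ and $g_j\le g$, the $j$th group is contained in the newly filled part of $X'$. Thus $X_j\subseteq X'$. By (4) and the Lipschitz bound,
$$H_j(b_j)\le\mathbb E\,\phi_{b_j}(M(X')-U_0)+\eta\le\mathbb E\,\phi_{b_j}\big(M(X')-(U_0+v)\big)+\eta+\frac2L.$$

The last expectation is the one defining $H_{j-1}(b_j)$, except that $(U_0,U_1,\dots,U_{j-1})$ is replaced by $(U_0+v,U_1-v,\dots,U_{j-1}-v)$. The $U_i$ are independent, and each is uniform on $L^{b_i-1}$ consecutive integers. The total variation distance between the two vectors is therefore at most
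$$\sum_{i<j}\frac{v}{L^{b_i-1}}=2\sum_{i<j}L^{b_j-b_i}\le\frac2{L-1}\le\frac4L.$$
Since $\phi_{b_j}$ takes values in $[0,1]$, that expectation is at most $H_{j-1}(b_j)+4/L$. ∎

### 4.3 Bounding the success probability

Each new group can roughly triple the probability assigned to the current interval of scales. The choice of intervals more than compensates for this.

**Lemma 4.2.** We have $\sum_{j=1}^mp_j\le1/s+6r\delta$.

*Proof.* Condition on $U_0,\dots,U_j$. The datasets $X_j$ and $X_{j-1}$ differ by $g_j\le1/\varepsilon$ records, and $\phi_{a_j}-\phi_{b_j}$ takes values in $[0,1]$. Applying (1) and averaging gives
$$p_j\le3\big(H_{j-1}(a_j)-H_{j-1}(b_j)\big)+3g_j\delta.$$
By (5), $p_1\le1/(2s)+3g_1\delta$, and $p_j\le p_{j-1}/2+3g_j\delta$ for $j\ge2$. The sum $\Sigma=p_1+\dots+p_m$ thus satisfies $\Sigma\le1/(2s)+\Sigma/2+3r\delta$. ∎

*Proof of Theorem 2.* Since $X_1\subseteq X_m$, inequality (4) gives
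$$H_1(a_1)=H_1(b_1)+p_1\le H_m(b_1)+p_1+\eta.$$
For $j\ge2$, Lemma 4.1 and $b_j\ge a_{j-1}$ give
$$H_j(a_j)=H_j(b_j)+p_j\le H_{j-1}(a_{j-1})+p_j+\eta+6/L.$$
Adding these inequalities and applying Lemma 4.2, we obtain
$$H_m(a_m)-H_m(b_1)\le\frac1s+6r\delta+m\eta+\frac{6m}L=\frac2s+6r\delta+m\eta.\tag{6}$$

The $r$ largest records of $X_m$ are exactly the $m$ groups. For $1\le j\le m$,
$$2L^{a_m}\le L^{b_m-1}<U_j\le2L^{b_1-1}\le L^{b_1}.$$
So whenever $M(X_m)$ lies between the $r$th largest record and the largest, the nonnegative function $\phi_{a_m}-\phi_{b_1}$ equals $1$ at $M(X_m)-U_0$. The probability of this event is at most the left side of (6). Some realization of $X_m$ is then the required dataset. ∎

These hard datasets can contain up to $K/\varepsilon$ records. For mechanisms that respect raising values, Lemma 2.1(b) transfers the bound to every fixed size $n\ge r$.

## 5 Optimal Rank Error

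In this section we combine the two bounds and cover the extreme values of $\delta$.

**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Let $K\ge16$, $\varepsilon\in(0,1]$ and $\delta\in[0,1]$. With the convention $1/0=\infty$, put
$$R=\min\left\{\frac{\ln K}{\varepsilon},\ \frac{\ln\ln K+\ln(1+\varepsilon/\delta)}{\varepsilon},\ \frac1\delta\right\}.$$

(a) Under add-subtract neighbors, some order-preserving $(\varepsilon,\delta)$-DP mechanism estimates the maximum over $[K]$ with rank error at most $CR$. Every $(\varepsilon,\delta)$-DP mechanism that is order-preserving under additions has rank error at least $cR$.

(b) For datasets of size $n$ under swaps, fix any $r\le n$ consecutive ranks. An order-preserving $(\varepsilon,\delta)$-DP mechanism accurate for these ranks exists if $r\ge CR$, and does not exist if $r<cR$.

*Proof.* The mechanisms below are private under both kinds of neighbor. Part (b) therefore follows from part (a) and Lemma 2.1.

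*Upper bound.* The middle term is attained by Theorem 1(b) with $\gamma=1/3$.

For the first term we use the scan of UQE. Let $\tau_0=(2/\varepsilon)\ln(3K+3)$ and $f_k(x)=\tau_0-|\{j:x_j>k\}|$. Draw $\nu_0,\dots,\nu_K$ independently from $\mathtt{Expo}(2/\varepsilon)$. Output the first $k$ with $f_k(x)+\nu_k\ge\nu_0$, or $K$ if there is none.

These queries have sensitivity $1$ and all move in the same direction between neighbors, so this is $\varepsilon$-DP (Durfee, 2023, Corollary 3.1). It preserves order for each fixed noise vector. With probability at least $2/3$, all the noise values are below $\tau_0$. In that case the scan halts by $x_{(1)}$, and fewer than $2\tau_0$ records exceed the output.

For the last term, output $x_{(J)}$ with $J$ uniform on $\{1,\dots,\lceil1/\delta\rceil\}$. This preserves order. Passing to a neighbor replaces at most one of these order statistics, so the mechanism is $(0,\delta)$-DP.

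*Lower bound.* Let $M$ have rank error $r$. We begin with the standard packing argument. Choose $k\in[K]$ with $\Pr[M(\emptyset)=k]\le1/K$. On $r$ copies of $k$, the output must equal $k$ with probability at least $2/3$. By (1),
$$\frac23\le\frac{e^{\varepsilon r}}K+\frac\delta\varepsilon\,(e^{\varepsilon r}-1).$$
One of the two terms is at least $1/3$, so
$$r\ge\frac1{3\varepsilon}\min\{\ln K,\ \ln(1+\varepsilon/\delta)\}.\tag{7}$$

Next apply Theorem 2 with $s=12$ and $\eta=0$. Either $6r\delta\ge1/2$, or $K<(72m)^{24\cdot7^m}$. In the second case $\ln\ln K=O(m)$, where $m\le2\varepsilon r+1$. For $K$ above an absolute constant it follows that
$$r=\Omega\left(\min\left\{\frac{\ln\ln K}\varepsilon,\ \frac1\delta\right\}\right).\tag{8}$$
For smaller $K$, (8) follows from (7), because $\ln(1+u)\ge\frac12\min\{1,u\}$.

At least one of $(\ln\ln K)/\varepsilon$ and $\ln(1+\varepsilon/\delta)/\varepsilon$ is at least $R/2$. In the first case (8) gives $r=\Omega(R)$, and in the second case (7) does. ∎

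Any mechanism on $\mathbb N$ restricts to one on $[K]$. The single unbounded mechanism of Theorem 1(b) is therefore optimal among order-preserving mechanisms, up to a constant factor, simultaneously for all $K\ge16$ with $\varepsilon/K\le\delta\le\varepsilon/\ln\ln K$.

## A Additional order-preserving estimation results

In this section we first measure how far a more accurate mechanism must be from preserving order. We then show that the separation disappears under zCDP.

### A.1 Approximate order preservation

Taking $s=12$ in Theorem 2 gives the following.

**Corollary A.1.** Let $M$ be an $(\varepsilon,\delta)$-DP estimator of the maximum under add-subtract neighbors, with rank error $r$ and $\varepsilon\le1$. Let $m=\lceil r/\lfloor1/\varepsilon\rfloor\rceil$. If $\delta\le1/(24r)$ and $K\ge(72m)^{24\cdot7^m}$, then (3) fails for every $\eta<1/(4m)$.

In particular, fix $\varepsilon$ and take any mechanism with $r=\tilde O(\log^*K)$ and $\delta\le1/(24r)$. For large $K$, some addition of records lowers one of its tail probabilities by $\tilde\Omega(1/\log^*K)$.

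The next proposition shows that the inverse relation between $r$ and $\eta$ is correct, up to the cost of one unrestricted interior point computation.

**Proposition 1.** Let $M_0$ be $(\varepsilon,\delta)$-DP under swaps on datasets of size $r_0$. Suppose it outputs a value between the smallest and largest record with probability at least $1-\gamma\ge2/3$. Then for every integer $J\ge1$, some $(\varepsilon,\delta)$-DP estimator of the maximum has rank error $Jr_0$ and satisfies (3) with $\eta=1/J+2\gamma$.

*Proof.* Split $x_{(1)},\dots,x_{(Jr_0)}$ into $J$ consecutive blocks, and apply $M_0$ to a uniformly chosen block. Privacy and accuracy follow as in Lemma 2.1.

Fix $y$, and let $N(x)$ count the blocks that lie entirely above $y$. At most one other block contains a value above $y$, so
$$\frac{N(x)}J-\gamma\le\Pr[M(x)>y]\le\frac{N(x)+1}J+\gamma.$$
Since $N$ is nondecreasing under $\preceq$, the claim follows. ∎

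### A.2 Extension to concentrated differential privacy

A mechanism is $\rho$-zCDP if the Rényi divergence satisfies $D_\alpha(M(x)\|M(x'))\le\rho\alpha$ for all neighbors and all $\alpha>1$ (Bun and Steinke, 2016). The next bound matches the lower bound of Huang et al. (2021), which applies to all mechanisms.

**Proposition 2.** For $K\ge16$ and $\rho\in(0,1]$, some order-preserving $\rho$-zCDP mechanism estimates the maximum over $[K]$ with rank error $O(\sqrt{\log K/\rho})$.

*Proof.* Set
$$\lambda=\sqrt{\rho/(2e^9)},\qquad\mu=\frac{\sqrt{2\ln(10K)}}\lambda,\qquad\tau_0=2\mu+\frac{\ln(10\,d(K))}\lambda.$$
Draw $Z\sim\mathcal N(\mu,\lambda^{-2})$. If $Z<0$, or if an independent coin of bias $1/10$ comes up heads, output a uniform element of $[K]$. Otherwise run step 2 of Algorithm 1 with $\varepsilon_2=\lambda$ and $f_k(x)=\tau_0-|\{j:x_j>k\}|$, and cap the output at $K$.

The proof of Lemma 3.1 shows that this preserves order. Except with probability $\frac1{10}+\frac1{5K}+\frac1{10}<\frac13$, the search is run and every $w_t$ it uses is below $\tau_0$. As in Theorem 1(b), the rank error is then at most $\lceil2\tau_0\rceil$.

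Let $P$ and $Q$ be the output laws on neighbors $x$ and $x'$. Let $\tilde P$ be the law on $x$ when $Z$ is replaced by $Z+1$. For this mechanism, (2) holds when $z\ge1$ and also, trivially, when $z<0$. Moreover,
$$\Pr[-1\le Z<0]\le\frac\lambda{10K}\le\lambda Q(k)\qquad\text{for every }k\in[K].$$
Thus $\tilde P(k)\le(e^{2\lambda}+\lambda)Q(k)\le e^{3\lambda}Q(k)$. Data processing for the Gaussian shift gives
$$D_\alpha(P\|Q)\le D_\alpha(P\|\tilde P)+3\lambda\le\alpha\lambda^2/2+3\lambda.\tag{9}$$
The same bound holds with $P$ and $Q$ exchanged. For $\alpha\ge1/\lambda$, it is at most $\frac72\alpha\lambda^2\le\rho\alpha$.

Now let $1<\alpha<1/\lambda$. Put $Y=\ln(P/Q)$ and $\psi(y)=e^{\alpha y}-1-\alpha(e^y-1)$. Since $\psi(0)=0$ and $|\psi'(y)|\le\alpha(\alpha-1)|y|e^{\alpha|y|}$,
$$\psi(y)\le\alpha(\alpha-1)\frac{y^2}2e^{\alpha|y|}\le\alpha(\alpha-1)\lambda^2e^{2|y|/\lambda}.$$
Inequality (9) at order $2/\lambda$ gives $\mathbb E_Q\,e^{2Y/\lambda}\le e^8$. Its reverse at order $1+2/\lambda$ gives $\mathbb E_Q\,e^{-2Y/\lambda}\le e^9$. Therefore
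$$D_\alpha(P\|Q)=\frac{\ln(1+\mathbb E_Q\,\psi(Y))}{\alpha-1}\le2e^9\lambda^2\alpha=\rho\alpha.\qquad∎$$
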